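# When can jump-diffusion bridges be simulated exactly?

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing exact samplers for jump-diffusion bridges need global bounds on the coefficients. We ask when local information is enough. For every non-explosive, time-homogeneous, univariate jump-diffusion of finite activity, we give a rejection sampler that allows unbounded drift, unbounded jump rate and an arbitrary jump law. A trial costs one forward simulation, and its acceptance probability is a known multiple of the transition density. This dependence on the density is optimal. Time dependence changes the answer. If an unbounded jump rate is multiplied by any known non-constant continuous function of time, every algorithm that uses local information has worst-case total variation error one, although exact MCMC remains available. Exact simulation is restored when the jump law cannot concentrate on the end point.

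## 1 Introduction

Likelihood-based inference for a discretely observed jump-diffusion usually imputes the path between observations. Gonçalves, Łatuszyński and Roberts (2017), henceforth GŁR, do this without discretisation error and distinguish two cases. When the drift and jump rate are bounded, they draw independent bridges with the Jump Bridge Exact Algorithm (JBEA). Their Section 4 treats the case in which exact bridge simulation is "not possible". It uses importance sampling and a Barker chain, both of which need only local bounds on the coefficients.

There, impossibility means that JBEA does not apply. We ask when it holds for every algorithm. With the local information that suffices to run the Barker chain, can one draw from its invariant law?

The answer turns on whether the process can tell the time.

- For time-homogeneous models, exact simulation is always possible (Theorem 1). The expected number of forward paths is $C/p_T(x,y)$, where $p_T$ is the transition density. The constant $C$ depends only on the coefficients near the end points and does not grow with $T$. The factor $1/p_T(x,y)$ cannot be improved (Theorem 2).
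- For jump rates $a(s)\ell(u)$, with $a$ known and $\ell$ below a known envelope, exact simulation over the whole class is possible if and only if $a$ is constant or the envelope is bounded (Theorem 3).
- Arbitrary time dependence is allowed under a non-focusing condition on the jumps, which Gaussian and exponential jump sizes satisfy (Theorem 4).

The rest of this section reviews earlier work and defines the model. Section 2 collects background material. Sections 3 and 4 treat homogeneous and time-dependent models, and Section 5 gives examples and consequences for inference. Proofs are in the appendices.

### 1.1 Literature review on exact methods

Retrospective rejection sampling for diffusions is due to Beskos and Roberts (2005) and Beskos et al. (2006, 2008). Chen and Huang (2013) removed global bounds from forward simulation by stopping at exits from small intervals. Forward simulation of jump-diffusions with unbounded rates is also available (Giesecke and Smelov, 2013; Gonçalves and Roberts, 2014; Pollock et al., 2016).

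The closest results for bridges are JBEA (Gonçalves and Roberts, 2014) and its adaptive version (Pollock, 2015). Both need a bounded jump rate, a global lower bound on a functional of the drift, and global control of the Girsanov factor of each jump.

For continuous diffusions, Mider et al. (2019), building on Bladt and Sørensen (2014), give an MCMC method with cost linear in $T$. Blanchet et al. (2026) give exact multivariate bridges at cost polynomial in $T$, under known global bounds. They also discuss accepting a forward path according to its final transition density, the weight used by Pedersen (1995). That approach needs a bound on the weight, which is what is missing here.

Grigor'yan and Kajino (2017) bound the transition density of a continuous process using assumptions near the end point only. Our Lemma 1 is a relative of their multiple Dynkin–Hunt formula, and Corollary 1 gives a local bound in the presence of arbitrary jumps.

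We borrow three further devices. The flags of Section 2.2 are a form of splitting (Nummelin, 1978). Beta-distributed times absorb singularities in Andersson and Kohatsu-Higa (2017). Altering a model where an algorithm has not looked is the pattern of the impossibility argument of Asmussen et al. (1992). The new ingredients are the time shift of Section 3 and the clock of Section 4.

### 1.2 The model and the algorithms allowed

After the Lamperti transform, the process solves
$$dX_s=\alpha(X_s)\,ds+dW_s+dJ_s,\qquad X_0=x .$$
From state $u\in\mathbb R$ at time $s$, it jumps at rate $\lambda(s,u)$ and lands at a point with law $\nu(s,u,\cdot)$, where $\nu(s,u,\{u\})=0$. We assume throughout that:

- (a) $\alpha$ is continuously differentiable, and $A(u)=\int_0^u\alpha$ can be evaluated;
- (b) $\lambda$ is measurable and bounded on bounded sets of states;
- (c) from any starting point, the path is bounded and has finitely many jumps on bounded time intervals.

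The model is *homogeneous* if $\lambda$ and $\nu$ do not depend on $s$. We fix a horizon $T>0$ and an end point $y$.

A *local algorithm* halts almost surely and learns about the model through queries. The answer to each query depends only on $(\alpha,\lambda,\nu)$ restricted to a bounded set of states $u$. The output must include the jump times and the states just before them.

The *standard queries* are values of $\alpha,\alpha',A,\lambda$, bounds for $|\alpha|,|\alpha'|,\lambda$ on a compact interval, and draws from $\nu(s,u,\cdot)$. Real arithmetic is exact. Cost counts queries, elementary operations and calls to the Brownian routines listed in Appendix A. Our samplers return skeletons from which the path can be revealed at any further times.

## 2 Technical background

### 2.1 The bridge measure

Let $n_t$ be the $N(0,t)$ density, and let $\mathbb B^{s,t}_{u,z}$ be the law of the Brownian bridge from $(s,u)$ to $(t,z)$. Set $\phi=(\alpha^2+\alpha')/2+\lambda$. For a continuous path $\omega$ on $[s,t]$, define
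$$G(\omega)=\exp\Big\{A(\omega_t)-A(\omega_s)-\int_s^t\phi(v,\omega_v)\,dv\Big\},\qquad 
\mathbb K^{s,t}_{u,z}(d\omega)=n_{t-s}(z-u)\,G(\omega)\,\mathbb B^{s,t}_{u,z}(d\omega).$$
By Girsanov's theorem, $\mathbb K^{s,t}_{u,z}(d\omega)\,dz$ is the law of the process started from $(s,u)$, restricted to the event of no jump in $(s,t]$.

Write $\oplus$ for concatenation. For the process started from $(s,u)$, let $\tau_0=s$ and let $\tau_1,\tau_2,\dots$ be the jump times. For $F\ge0$, define
$$\mathbb M^y_{s,u}(F)=\sum_{j\ge0}\mathbb E_{s,u}\Big[\mathbf 1\{\tau_j<T\}\int F(X_{[s,\tau_j]}\oplus\omega)\,\mathbb K^{\tau_j,T}_{X_{\tau_j},y}(d\omega)\Big].\tag{1}$$
Integrating over $y$ gives the law of $X$, decomposed at its last jump. Put $\mathbb M=\mathbb M^y_{0,x}$. Then $p=p_T(x,y):=\mathbb M(1)>0$ is the transition density, and the *bridge law* is $\mathbb M/p$ whenever $p<\infty$.

### 2.2 Legs and flags

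Fix $\kappa\in(0,1]$. Call $r>0$ *admissible* on a set of states if, on that set,
$$r|\alpha|\le\kappa,\qquad r^2|\alpha'|\le\kappa,\qquad r^2\lambda\le\kappa .$$
Choose $\delta$ admissible on $[x-\delta,x+\delta]\cup[y-3\delta,y+3\delta]$, with $h:=\delta^2<T$. Write $I_j=(y-j\delta,y+j\delta)$.

Also choose a measurable function $r:\mathbb R\to(0,\delta]$, locally bounded away from zero, such that $r(u)$ is admissible on $[u-r(u),u+r(u)]$ and $r=\delta$ on $I_2$. Standard queries suffice for both choices.

A *leg* from $u$ runs until the first of three events: a *jump*, an *exit* from $(u-r(u),u+r(u))$, or the *cap* $r(u)^2$ on its duration. The next leg starts from the resulting state. Let $T_k$ and $U_k$ be the starting time and state of leg $k\ge0$.

A càdlàg path on $[0,T]$ with finitely many jumps has finitely many legs. Indeed, its radii are bounded below, so only finitely many legs can end in each of the three ways.

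For a continuous path $\omega$, let $\chi(\omega)$ indicate that $\omega$ stays at distance less than $\delta$ from its initial value at all times before its last.

**Lemma 1.** *For $F\ge0$,*
$$\mathbb M(F)=\sum_{k\ge0}\mathbb E\Big[\mathbf 1\{0<T-T_k\le h\}\int F(X_{[0,T_k]}\oplus\omega)\,\chi(\omega)\,\mathbb K^{T_k,T}_{U_k,y}(d\omega)\Big].$$
*Only terms with $U_k\in I_1$ contribute. The identity also holds if the first leg has radius $\delta$ and an independent random cap in $(0,h)$.*

**Proof.** See Appendix B.

Let $c_0=P(\max_{s\le1}|W_s|<1)\approx0.371$, and put
$$\varepsilon=c_0e^{-9\kappa/2},\qquad c_\kappa=\varepsilon e^{-3\kappa},\qquad \Gamma(\omega)=e^{-3\kappa/2}\chi(\omega)G(\omega).$$
A *first-passage bridge* is Brownian motion conditioned to reach a given level for the first time at a given time.

**Lemma 2.** *Each of the following has expected cost bounded by an absolute constant.*

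1. *Simulating a leg from any $(s,u)$, together with an event called its flag. The flag has probability exactly $\varepsilon$, and a flagged leg ends by its cap.*
2. *Flipping a coin of probability $\Gamma(\omega)$, where $\omega$ is a Brownian or first-passage bridge of duration at most $h$ that starts in $\{x\}\cup I_2$.*

**Proof.** See Appendix A.

## 3 Bridges of time-homogeneous processes

### 3.1 A time-shift algorithm

Lemma 1 does not yet give a rejection sampler, for two reasons. The number of terms is unbounded. Moreover, a leg that starts near $y$ at time $T-s$ has weight of order $s^{-1/2}$, and such a leg may follow a jump from a region about which nothing is known.

The flags solve the first problem. At most one leg covers a given time, and a flagged leg has known probability and known length.

For the second problem, we generate the first leg last. By homogeneity, the intermediate legs can be simulated before their position in time is decided. If they leave a time $R$ unused, the first and last legs must share it. Their two singularities then integrate to a constant:
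$$\int_0^R\frac{ds}{\sqrt{2\pi s}\,\sqrt{2\pi(R-s)}}=\frac12\qquad\text{for every }R>0.\tag{2}$$

> **Algorithm 1: one trial for a homogeneous bridge**
>
> 1. Choose the type *cap*, *jump* or *exit* with probabilities $2/5$, $2/5$, $1/5$. For cap and jump, draw $Z$ uniformly on $(x-\delta,x+\delta)$. For exit, take $Z=x\pm\delta$ with a fair sign. For jump, reject with probability $1-h\lambda(Z)$, and otherwise draw $U_0\sim\nu(Z,\cdot)$. For the other types, set $U_0=Z$.
> 2. Choose $t\in\{T,T-h\}$ uniformly. Simulate legs from $U_0$, with $T_0=0$, until $T_k<t\le T_{k+1}$. Reject unless leg $k$ is flagged and $U_k\in I_1$. Discard leg $k$.
> 3. Set $R=T-T_k$, and draw $S$ with the arcsine density $1/(\pi\sqrt{s(R-s)})$ on $(0,R)$. Reject unless $S<h$ and $R-S\le h$.
> 4. Let $\omega$ be a Brownian bridge from $x$ to $Z$ of duration $S$, or a first-passage bridge if the type is exit. Let $\omega'$ be a Brownian bridge from $U_k$ to $y$ of duration $R-S$. Accept with probability
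> $$g(S)\,e^{-(Z-x)^2/(2S)}\;e^{-(y-U_k)^2/(2(R-S))}\;\Gamma(\omega)\,\Gamma(\omega'),$$
> where $g(s)$ equals $1$, $1-s/h$ and $2(h/s-1)$ for cap, jump and exit, respectively.
> 5. Output $\omega$, the jump from $Z$ to $U_0$ if there is one, legs $0,\dots,k-1$ delayed by $S$, and $\omega'$.

The expression in step 4 is at most one. For the exit type, this follows from $\max_{v\ge1}2(v-1)e^{-v/2}=4e^{-3/2}<1$.

**Theorem 1.** *For every homogeneous model and every $F\ge0$, Algorithm 1 satisfies*
$$\mathbb E[F(\text{output});\ \text{accept}]=\frac{c_\kappa\delta}{5}\,\mathbb M(F).$$
*Hence it accepts with probability $c_\kappa\delta\,p_T(x,y)/5$, and an accepted path has exactly the bridge law. It uses only standard queries.*

**Corollary 1.** *For every homogeneous model and all $T>\delta^2$,*
$$p_T(x,y)\le \frac{5}{c_\kappa\delta}.$$
*The map $y\mapsto\mathbb M^y_{0,x}$ is weakly continuous. In particular, $\mathbb M/p$ is the weak limit, as $\eta\downarrow0$, of the law of $X$ given $|X_T-y|<\eta$.*

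**Proofs.** See Appendix C.

The bound involves neither the jump law nor the coefficients away from $x$ and $y$.

### 3.2 Computational cost

Let $\Psi(v)=\sup_{|u-v|<\delta}r(u)^{-2}$, and let $\widetilde X$ be the process started from the point $U_0$ produced by step 1.

**Proposition 1.** *For an absolute constant $C$, the expected cost of one accepted bridge is at most*
$$\frac{C}{\delta\,p_T(x,y)}\Big(1+\int_0^{T+h}\mathbb E\,\Psi(\widetilde X_s)\,ds\Big).$$

The cost is therefore linear in $T$ whenever $\mathbb E\Psi(\widetilde X_s)$ stays bounded and $p_T(x,y)$ stays away from zero. The factor $1/p_T(x,y)$ is necessary on each individual model.

**Theorem 2.** *Fix $x,y,T,\delta$ and the restrictions of $\alpha$ and $\lambda$ to $(x-\delta,x+\delta)\cup I_1$, with $\int_{x-\delta}^{x+\delta}\lambda>0$. There is $c>0$, depending only on these data, with the following property. Suppose an algorithm uses standard queries and is exact for all homogeneous models. Then, on every homogeneous model with these restrictions, its expected number of draws from $\nu$ is at least $c/p_T(x,y)$.*

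**Proofs.** See Appendix C.

## 4 Bridges when the jump rate depends on time

### 4.1 The case where the jump law is unrestricted

Let $a:[0,T]\to(0,\infty)$ be continuous, extended by $a(T)$ after time $T$. Let $w:[0,\infty)\to[1,\infty)$ be non-decreasing. Write $\mathcal C(a,w)$ for the class of models in which $\nu$ does not depend on time and
$$\lambda(s,u)=a(s)\ell(u),\qquad 0\le\ell(u)\le w(|u|).$$
The algorithm knows $a$ and $w$ completely.

**Theorem 3.**

1. *If $a$ is constant or $w$ is bounded, there is a local algorithm that is exact on $\mathcal C(a,w)$.*
2. *Otherwise, for every local algorithm and every $\gamma>0$, there is a model in $\mathcal C(a,w)$ for which the output law is at total variation distance at least $1-\gamma$ from the bridge law.*

*The model in part 2 can be taken with $\alpha=0$ and $\nu(u,\cdot)=N(m(u),v(u)^2)$, where $v>0$ and the functions $\ell-1$, $m(u)-u$ and $v-1$ are smooth with compact support.*

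**Proof.** See Appendix C.

The idea is as follows. Far from the region that the algorithm inspects, the process jumps very fast. The Brownian displacements between jumps reveal the current value of $a$, and the jumps record this information in the position. The process thereby learns the time, waits, and jumps close to $y$ just before $T$. Such paths are rare before conditioning, but they carry almost all the mass of the bridge.

These models meet the requirements of Section 4 of GŁR. Their Barker chain can therefore be run with local queries and leaves the bridge law invariant. Theorem 3 shows that no local stopping rule can guarantee that this chain has converged, even approximately.

The restriction to one dimension in Theorem 1 is also essential.

**Proposition 2.** *In $\mathbb R^d$, $d\ge2$, the total variation conclusion of Theorem 3(2) holds for the class of homogeneous models with zero drift, unit jump rate and Gaussian landing laws.*

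**Proof.** See Appendix C.

### 4.2 The case where jumps cannot focus

Now let $\lambda$ and $\nu$ depend on time arbitrarily. Call $\nu$ *non-focusing* if its restriction to $I_1$ has a density $f$ satisfying
$$\delta f(s,u,z)\le H\,\nu(s,u,I_2)\qquad\text{for all }s,\ u\text{ and }z\in I_1,\tag{3}$$
where $H>0$ is known and both sides can be evaluated.

**Theorem 4.** *Under (3), there is a local rejection sampler for the bridge whose trials use one forward simulation and succeed with probability $c_\kappa\delta\,p_T(x,y)/(H+3)$.*

**Proof.** See Appendix C, where the sampler is given.

Inequality (3) holds if the jump size has a fixed bounded unimodal density $f_0$. To see this, put $d=z-u$, so that $\nu(s,u,I_2)\ge\int_{d-\delta}^{d+\delta}f_0$. If $d$ is at least $\delta$ from the mode, monotonicity bounds this integral below by $\delta f_0(d)$. On the compact part of the support within $\delta$ of the mode, the integral is continuous and positive, while $f_0$ is bounded. The inequality passes to finite mixtures of such densities, with weights that may depend on time and state.

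## 5 Examples and consequences for inference

**An unbounded drift.** Consider the Ornstein–Uhlenbeck process with a constant rate of exponential jumps, for which GŁR use their indirect methods (their Section 5.2). We may take $\Psi(u)\le C(1+u^2)$, and the second moments of $\widetilde X$ are bounded in time. Also, $X_T$ is the sum of a Gaussian variable with a non-degenerate limit and an independent, weakly convergent variable. Hence $p_T(x,y)$ has a positive limit, and Proposition 1 gives independent exact bridges at expected cost $O(T)$.

**A singular jump law.** Theorem 1 covers a process with drift $-u^3$ that is reset to zero at rate $e^u$. Its jump laws have no common dominating measure, so it lies outside both cases of GŁR.

**Inference.** For any homogeneous model,
$$\frac{5}{c_\kappa\delta}\,\mathbf 1\{\text{Algorithm 1 accepts}\}$$
is a bounded unbiased estimator of the transition density. It needs none of the global conditions used to control the variance in Giesecke and Schwenkler (2019).

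Each factor of the observed likelihood is thus a known number times the probability of a coin that can be flipped, with the Lamperti Jacobian included in the known number. The Two-Coin algorithm of GŁR, or its cascading version (Stumpf-Fétizon and Gonçalves, 2025), can then target the marginal posterior of the parameters directly. Parameters may enter the volatility or the support of the jump law.

## 6 Conclusions

In one dimension, unbounded coefficients alone do not prevent exact bridge simulation. The obstruction in Theorem 3 combines an unbounded jump rate, time dependence and jumps that can focus on the end point. Removing any one of the three restores an exact sampler.

The negative results concern algorithms that learn the model through queries. They do not exclude methods that exploit further global knowledge of a particular model. We have not optimised the constants or run numerical experiments, and JBEA may well be faster on short intervals when it applies.

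## Appendix A – The leg sampler

We use published exact routines for three tasks:

- sampling the exit time and exit side of Brownian motion from a symmetric interval (Burq and Jones, 2008);
- sampling the indicator that a Brownian or three-dimensional Bessel bridge stays in an interval (Beskos et al., 2008), which covers first-passage bridges by reflection and time reversal;
- revealing further values conditionally on such information and on earlier values (Chen and Huang, 2013; GŁR, Appendix E).

We also use the *Poisson coin*. If $0\le\psi\le b$ on $[0,\zeta]$, a unit Poisson process on $[0,\zeta]\times[0,b]$ has no point below the graph of $\psi$ with probability $\exp(-\int\psi)$. Checking this takes $b\zeta$ evaluations on average.

### Proof of Lemma 2

Write $r=r(u)$ and $\phi_0=(\alpha^2+\alpha')/2$. On $[u-r,u+r]$, admissibility gives
$$|A-A(u)|\le\kappa,\qquad 0\le\phi_0+\frac{\kappa}{2r^2}\le\frac{3\kappa}{2r^2}.$$
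Propose a Brownian path $\omega$ from $u$, stopped at the minimum $\zeta$ of its exit time and $r^2$. Accept it with probability
$$\exp\Big\{A(\omega_\zeta)-A(u)-\kappa-\frac\kappa2\Big(1-\frac\zeta{r^2}\Big)\Big\}\,
\exp\Big\{-\int_0^\zeta\Big(\phi_0(\omega_s)+\frac{\kappa}{2r^2}\Big)ds\Big\}.\tag{4}$$
Use a uniform variable for the first factor and a Poisson coin of rate $3\kappa/(2r^2)$ for the second.

Expression (4) is $e^{-3\kappa/2}$ times the Girsanov density of the stopped diffusion without jumps. A proposal is therefore accepted with probability $e^{-3\kappa/2}$, and the first accepted proposal has the law of that diffusion. Along it, thin a Poisson process of rate $\kappa/r^2$ to rate $\lambda$. At the first retained point, if there is one, stop and draw the landing point from $\nu$. This produces a leg at bounded expected cost.

Raise the flag if all of the following occur:

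- the first proposal has $\zeta=r^2$;
- its uniform variable is below $e^{-2\kappa}$;
- its Poisson coin has no points;
- the Poisson process used for thinning has no points.

The first proposal is then accepted and ends by its cap. The probability of the flag is $c_0e^{-2\kappa}e^{-3\kappa/2}e^{-\kappa}=\varepsilon$.

For part 2, first sample $\chi(\omega)$. If it equals one, then $\Gamma(\omega)$ is (4) with $r=\delta$ and with $\phi$ in place of $\phi_0$. A Poisson coin of rate $5\kappa/(2h)$ suffices. ∎

## Appendix B – Auxiliary results

### Proof of Lemma 1

We first show that, for a stopping time $\rho$,
$$\mathbb M(F\,\mathbf 1\{\rho<T\})=\mathbb E\Big[\mathbf 1\{\rho<T\}\int F(X_{[0,\rho]}\oplus\omega)\,\mathbb M^y_{\rho,X_\rho}(d\omega)\Big].\tag{5}$$
Split term $j$ of (1) according to whether $\rho<\tau_j$ or $\tau_j\le\rho<T$. By the strong Markov property of $X$, the first parts sum to the contribution to (5) of the terms $j\ge1$ of $\mathbb M^y_{\rho,X_\rho}$.

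For the second parts, fix the path up to $\tau_j$, so that $\rho$ is a stopping time of the final continuous piece. We use the strong Markov property of the Brownian bridge (Fitzsimmons et al., 1993). On $\{\rho<T\}$, the measure $n_{T-s}(y-u)\mathbb B^{s,T}_{u,y}$ is Wiener measure up to $\rho$, followed by $n_{T-\rho}(y-\omega_\rho)\mathbb B^{\rho,T}_{\omega_\rho,y}$.

The weight $G$ is multiplicative under concatenation. Wiener measure up to $\rho$, weighted by $G$, is the law of $X$ restricted to the event of no jump in $(\tau_j,\rho]$. Summing over $j$ gives the contribution of the term $j=0$ of $\mathbb M^y_{\rho,X_\rho}$. This proves (5).

Every path charged by $\mathbb M$ has a unique $k$ with $T_k<T\le T_{k+1}$. Apply (5) at $\rho=T_k$, restricted to the continuations on which leg $k$ does not end before $T$. These have no jump, last at most $r(U_k)^2$, and stay within $r(U_k)$ of $U_k$ before time $T$.

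If $U_k\in I_1$, then $r(U_k)=\delta$ and we obtain the stated term. If $U_k\notin I_1$, both this restriction and $\chi$ vanish almost surely, because a Brownian bridge reaches its terminal level before its terminal time. Summing over $k$ proves the identity.

For a random first cap, condition on its value. The term $k=0$ still vanishes, since $h<T$. ∎

### A clock made of jumps

Given $\Lambda\ge1$ and $t_0\ge0$, let $t_1<t_2<\cdots$ be the points after $t_0$ of a Poisson process with intensity $\Lambda a(s)$. For an independent Brownian motion $W$, define the bits
$$b_j=\mathbf 1\{|W_{t_j}-W_{t_{j-1}}|>\Lambda^{-1/2}\}.$$

**Lemma 3.** *Suppose $a$ is not constant. There is a non-degenerate interval $J\subset(0,T)$ with the following property. For every small $\eta>0$, there are $\Lambda$ and a bounded stopping time $N\ge1$ of the sequence $(b_j)$ such that, for every $t_0\in J$, with probability at least $3/4$,*
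$$T-3\eta\le t_N\le T-\eta\qquad\text{and}\qquad \max_{j\le N}\ \max_{t_{j-1}\le s\le t_j}|W_s-W_{t_{j-1}}|<\tfrac14 .$$

**Proof.** Put $\beta(s)=\exp(-\sqrt{2a(s)})$, and choose $0<s_0<s_2<T$ with $\beta(s_0)\ne\beta(s_2)$. Replacing $b_j$ by $1-b_j$ and $\beta$ by $1-\beta$ if necessary, assume $\beta(s_0)<\beta(s_2)$.

The function $\psi(l)=\min\{s\ge s_0:\beta(s)=l\}$ is increasing on $(\beta(s_0),\beta(s_2))$, so it has a continuity point $l_*$. Set $s_1=\psi(l_*)$ and $J=[s_0,(s_0+s_1)/2]$, and take $\eta<(T-s_1)/3$.

The stopping rule divides the bits into blocks of length $\lceil\sqrt\Lambda\rceil$. It waits until the end of the first block whose mean exceeds $l_*$, and then waits for a further $\lfloor\Lambda\int_{s_1}^{T-2\eta}a\rfloor$ bits. In any case it stops by $N_{\max}=\lceil2\Lambda T\max a\rceil$.

Let $\Lambda\to\infty$. All limits below are uniform in $t_0\in J$. The variables $\Lambda\int_{t_{j-1}}^{t_j}a$ are independent standard exponentials, so Kolmogorov's maximal inequality gives
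$$\max_{j\le N_{\max}}\Big|\int_{t_0}^{t_j}a-\frac j\Lambda\Big|\to0\quad\text{in probability.}\tag{6}$$
Since $a$ is bounded below, the longest duration of a block also tends to zero in probability.

Given the history up to $t_{j-1}$, the variable $\Lambda(t_j-t_{j-1})$ has hazard function $s\mapsto a(t_{j-1}+s/\Lambda)$. By uniform continuity, its law is uniformly close in total variation to the exponential law of rate $a(t_{j-1})$. At an independent exponential time of rate $q$, Brownian motion exceeds one in modulus with probability $e^{-\sqrt{2q}}$. Brownian scaling therefore gives
$$P(b_j=1\mid\text{history up to }t_{j-1})=\beta(t_{j-1})+o(1),$$
with a deterministic bound on the error.

Apply Azuma's inequality to each of the $O(\sqrt\Lambda)$ blocks and take a union bound. It follows that the largest difference between a block mean and the value of $\beta$ at the end of that block tends to zero in probability.

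Fix a small $\xi>0$. By continuity of $\psi$ at $l_*$, there is $d>0$ such that $\beta\le l_*-d$ on $[s_0,s_1-\xi]$, and $\beta(s')=l_*+d$ for some $s'\in(s_1,s_1+\xi)$. With probability tending to one, no block ending by $s_1-\xi$ has mean above $l_*$, while the block in progress at $s'$ does.

The first waiting stage thus ends at a time that converges in probability to $s_1$. By (6), the cut-off $N_{\max}$ is reached with vanishing probability, and $t_N\to T-2\eta$ in probability. The bound on the increments follows from uniform continuity of $W$ on $[0,T]$. A sufficiently large $\Lambda$ gives the claim. ∎

## Appendix C – Proofs

### Proof of Theorem 1

Give the first leg of $X$ radius $\delta$ and a cap that is uniform on $(0,h)$. Consider the joint law of its type, its duration $s\in(0,h)$, its end point $z$ before any jump, and its continuous path $\omega$. By Girsanov's theorem, this law is $\chi(\omega)G(\omega)$ times the bridge law used in step 4, times the following measure.

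| Type | Measure |
|---|---|
| cap, $\lvert z-x\rvert<\delta$ | $h^{-1}n_s(z-x)\,dz\,ds$ |
| jump, $\lvert z-x\rvert<\delta$ | $(1-s/h)\,\lambda(z)\,n_s(z-x)\,dz\,ds$ |
| exit, each $z=x\pm\delta$ | $(1-s/h)\,(\delta/s)\,n_s(\delta)\,ds$ |

Here $(\delta/s)n_s(\delta)$ is the Brownian first-passage density, and $\chi$ excludes an earlier exit on the other side.

Let $\Pi$ be the sub-probability law of the type and of $Z$ on the event that step 1 does not reject. Its three parts are $dz/(5\delta)$, $h\lambda(z)\,dz/(5\delta)$, and mass $1/10$ at each of $x\pm\delta$. Each row of the table therefore equals
$$\frac5\delta\,g(s)\,n_s(z-x)\,\Pi(\text{type},dz)\,ds.\tag{7}$$

By the strong Markov property and homogeneity, the later legs depend on the first only through its resulting state $U_0$. In particular, their law does not depend on $s$. Index them from $0$ and time them from the end of the first leg, as in the algorithm. Put $R_k=T-T_k$.

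For $0<s<R_k$, let $\Xi_k(s)$ be the expectation of $F(\text{output})\mathbf 1\{\text{accept}\}$ when steps 3–5 are run with index $k$ and $S=s$. This expectation is conditional on step 1 and on legs $0,\dots,k-1$. Let $\bar\Xi_k$ be its average under the arcsine law, with $\bar\Xi_k=0$ if $R_k\le0$ or step 1 rejects.

Insert (7) into Lemma 1. The last leg has duration $R_k-s$, and $\chi G=e^{3\kappa/2}\Gamma$ for each of the two end pieces. Tonelli's theorem and (2) give
$$\mathbb M(F)=\frac{5e^{3\kappa}}{\delta}\,\mathbb E\sum_{k:R_k>0}\int_0^{R_k}\frac{\Xi_k(s)\,ds}{2\pi\sqrt{s(R_k-s)}}
=\frac{5e^{3\kappa}}{2\delta}\,\mathbb E\sum_k\bar\Xi_k .$$

Now $\bar\Xi_k$ vanishes unless $0<R_k\le2h$ and $U_k\in I_1$. On that event, a flagged leg $k$ lasts exactly $h$, and exactly one of the two values of $t$ lies in $(T_k,T_k+h]$. Given step 1 and the earlier legs, step 2 therefore selects and retains $k$ with probability $\varepsilon/2$. Hence
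$$\mathbb E[F(\text{output});\text{accept}]=\frac\varepsilon2\,\mathbb E\sum_k\bar\Xi_k=\frac{c_\kappa\delta}5\,\mathbb M(F).$$
A trial terminates by (c). Since $p>0$, repeated trials accept almost surely. ∎

### Proof of Corollary 1

The bound says that the acceptance probability is at most one.

The proof of Theorem 1 applies, with the same $\delta$ and $r$, to every end point $y'\in I_1$. We may replace the spatial test in step 2 by $U_k\in I_2$, since $\chi(\omega')$ rejects the additional cases. Steps 1–3 then do not involve $y'$. Write $\omega'$ as a fixed centred Brownian bridge plus a linear function.

As $y'\to y$, the candidate path converges uniformly, and its acceptance probability converges in probability. For the factor $\chi$, this holds because $\max|\omega'-U_k|=\delta$ has probability zero. For $\int\lambda(\omega')$, it holds because the interior marginals have densities and translation is continuous in $L^1_{\rm loc}$. The other factors are continuous.

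Bounded convergence gives weak continuity at $y$. Averaging over $|y'-y|<\eta$ gives the last statement. ∎

### Proof of Proposition 1

During leg $k$ we have $\Psi(\widetilde X_s)\ge r(U_k)^{-2}$. With conditional probability at least $\varepsilon$, the leg lasts $r(U_k)^2$. The conditional mean of $\int_{T_k}^{T_{k+1}}\Psi(\widetilde X_s)\,ds$ is thus at least $\varepsilon$. Summing over the legs that start before $T$ gives
$$\varepsilon\,\mathbb E\,\#\{k:T_k<T\}\le\int_0^{T+h}\mathbb E\Psi(\widetilde X_s)\,ds.$$
Lemma 2 now bounds the expected cost of a trial. Wald's identity and Theorem 1 complete the proof. ∎

### Proof of Theorem 2

Let $I=(x-\delta,x+\delta)$, and define
$$c=\inf_{|z-y|<\delta/2}\int_0^{T/2}P(\tau_1\in ds,\ X\text{ stays in }I\text{ before }\tau_1)\;\mathbb K^{s,T}_{z,y}(\omega\text{ stays in }I_1).$$
This constant is positive and depends only on the fixed data.

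Given a model, choose $z$ with $|z-y|<\delta/2$ such that the event $E=\{\text{no jump lands at }z\}$ has bridge probability one. All but countably many $z$ qualify. For $u\in I\setminus\{z\}$, replace $\nu(u,\cdot)$ by the mixture that lands at $z$ with probability $\eta$ and otherwise follows $\nu(u,\cdot)$.

The redirected jumps occur at a bounded rate, and between them the process follows the original dynamics. The new model therefore satisfies (c). Its measure $\mathbb M_\eta$ has $\mathbb M_\eta(E)\le p$, while paths with a single jump give $\mathbb M_\eta(E^c)\ge\eta c$.

Let $N$ be the number of draws from $\nu$ that the algorithm makes on the original model. Couple the runs on the two models until the first redirected draw. Exactness on both models gives
$$1-\eta\,\mathbb EN\le\mathbb E(1-\eta)^N\le\frac{\mathbb M_\eta(E)}{\mathbb M_\eta(1)}\le\frac p{p+\eta c}.$$
Thus $\mathbb EN\ge c/(p+\eta c)$. Let $\eta\downarrow0$. ∎

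### Proof of Theorem 3

*Part 1.* If $a$ is constant, use Theorem 1. Suppose instead that $\bar w=\sup w<\infty$, and let $\bar a=\max a$. Since the jump rate is bounded, (c) implies that the diffusion without jumps does not explode. Hence the homogeneous model with rate $\bar a\ell$ also satisfies (c).

Draw a bridge of that model by Theorem 1, and accept it with probability
$$\prod_{j\ge1:\,\tau_j<T}\frac{a(\tau_j)}{\bar a}\ \exp\Big\{-\int_0^T\big[\bar a\bar w-(\bar a-a(s))\ell(X_s)\big]ds\Big\},$$
using a Poisson coin of rate $\bar a\bar w$. This expression is $e^{-\bar a\bar wT}$ times the density of $\mathbb M$ with respect to its homogeneous counterpart. The accepted path is therefore exact.

*Part 2.* Every model below has $\alpha=0$ and a smooth bounded $\ell$. Hence $G\le1$ and $\mathbb E\sum_{\tau_j<T}(T-\tau_j)^{-1/2}<\infty$. By (1) and dominated convergence, $\mathbb M^y_{0,x}$ is finite and weakly continuous in $y$, so the bridge is unambiguous.

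*Step 1: reduction to a large density.* Take the reference model $\ell=1$, $m(u)=u$, $v=1$, and call its transition density $p_0$. Choose $L>|x|+|y|+2$ so large that, on this model, the following event has probability at least $1-\gamma/2$: all queries concern $[-L,L]$, and the output lies in
$$E=\{\text{every jump starts in }[-L,L]\}.$$
On any model that agrees with the reference model on $[-L,L]$, the output then lies in $E$ with probability at least $1-\gamma/2$.

If that model also has $\alpha=0$ and $\ell\ge1$, then $\mathbb M(E)\le p_0$. Indeed, paths in $E$ have the same jump factors as in the reference model, and their factors $G$ are no larger. It suffices to find such a model with $p\ge2p_0/\gamma$.

*Step 2: embedding the clock.* Fix a small $\eta$, and take $J,\Lambda,N$ from Lemma 3. Number the bit strings on which the rule has not yet stopped as $1,\dots,Q$, with the empty string first. Since $w$ is unbounded, there is $D>L+4$ with $w(D-1)\ge\Lambda$. Assign to string $q$ the centre $z_q=D+q$ and the cell $[z_q-\frac13,z_q+\frac13]$.

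Choose a smooth $\ell$ with values in $[1,\Lambda]$, equal to $\Lambda$ on $[D,D+Q+1]$ and to $1$ outside $(D-1,D+Q+2)$. Then $\ell(u)\le w(|u|)$. Define the landing mean as follows.

- On $[L+1,L+2]$, set $m=z_1$.
- For $u$ in cell $q$, append the bit $\mathbf 1\{|u-z_q|>\Lambda^{-1/2}\}$ to string $q$. If the rule stops at the new string, set $m(u)=y$. Otherwise let $m(u)$ be the centre of the new string.

On these sets, let $v$ equal a small constant $v_0>0$. Smooth $m$ within distance $v_0$ of its discontinuities in the cells. Interpolate $m$ and $v>0$ smoothly elsewhere, keeping their reference values on $[-L,L]$ and outside a compact set.

*Step 3: the density is large.* Consider the event that the first jump occurs at a time $t_0\in J$, from $[L+1,L+2]$, before $X$ has left $(-L-3,L+3)$. Its probability $\pi_0>0$ does not depend on $\eta$, $\Lambda$ or $v_0$.

Given this event and $t_0$, drive $X$ by the times $t_j$ and the Brownian motion of Lemma 3, together with independent Gaussian landing errors, for as long as it remains in the cells. Without landing errors or smoothing, on the event of Lemma 3, the process visits the cells of the successive bit strings and jumps to $y$ at time $t_N$.

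For fixed $\Lambda$, the number of steps is bounded. Each increment $W_{t_j}-W_{t_{j-1}}$ has a conditional density bounded by a constant multiple of $\sqrt{\Lambda\max a}$. Consequently, as $v_0\downarrow0$, the probability that the errors or the smoothing alter this itinerary tends to zero, uniformly in $t_0$.

Choose $v_0$ small enough. Then, with probability at least $\pi_0/2$, the process has a jump at some time $s\in[T-3\eta,T-\eta]$ that lands at a point $u$ with $|u-y|\le\sqrt\eta$.

For small $\eta$, the Brownian bridge from $(s,u)$ to $(T,y)$ stays in $[y-1,y+1]$ with probability at least $1/2$, and $\ell=1$ there. Formula (1) now gives
$$p\ge\frac{\pi_0}2\cdot\frac{e^{-1/2}}{\sqrt{6\pi\eta}}\cdot\frac12\,e^{-3\eta\max a}.$$
The right-hand side tends to infinity as $\eta\downarrow0$. By Step 1, this proves part 2. ∎

### Proof of Proposition 2

Step 1 above applies with balls in place of intervals. On a ball $B$ outside the queried region, change the landing law to $N(y,v_0^2\,\mathrm{Id})$, and interpolate smoothly. The landing densities are bounded, so the bridge is well defined. Paths with exactly one jump give
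$$p\ge e^{-T}\int_{T/2}^TP(x+W_s\in B)\,\{2\pi(T-s+v_0^2)\}^{-d/2}\,ds .$$
For $d\ge2$, this tends to infinity as $v_0\downarrow0$. ∎

### Proof of Theorem 4

Use ordinary legs from $(0,x)$. Since $T>h$, the last leg in Lemma 1 has a predecessor. Write $\mathbb M=\mathbb M_J+\mathbb M_C+\mathbb M_E$ according to whether the predecessor ends by a jump, its cap or an exit. In the last two cases it ends continuously in $I_1$, so it starts in $I_2$ and has radius $\delta$.

To *select at time $t$*, simulate legs until $T_k<t\le T_{k+1}$, and reject unless leg $k$ is flagged and $U_k\in I_2$. Discard that leg and set $R=T-T_k$. Given the earlier legs, index $k$ is retained with probability
$$\varepsilon\,\mathbf 1\{U_k\in I_2,\ 0<t-T_k\le h\}.\tag{8}$$
Each of the following trials appends new pieces to the retained path. Its *accepted measure* is the law of the output restricted to acceptance.

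*Jump trial.* Select at $T$, and reject unless $T_k$ is a jump time, from a state $Z$ say. Replace the landing point by $U\sim N(y,R)$, and reject if $U\notin I_1$. Draw a Brownian bridge $\omega$ from $(T_k,U)$ to $(T,y)$, and accept with probability
$$e^{-3\kappa/2}\,\Gamma(\omega)\,\frac{\delta f(T_k,Z,U)}{H\,\nu(T_k,Z,I_2)}.$$
Averaging (8) over the discarded landing point gives $\varepsilon\,\nu(T_k,Z,I_2)\mathbf 1\{0<R\le h\}$, which cancels the factor $\nu$ in the denominator. The density of $U$ is $n_R(y-U)$. Comparison with Lemma 1 shows that the accepted measure is $(c_\kappa\delta/H)\,\mathbb M_J$.

*Cap trial.* Select at $T-h$, so that $h<R\le2h$. Draw a Brownian bridge from $(T_k,U_k)$ to $(T,y)$, and cut it at time $T_k+h$ into $\omega$ and $\omega'$. Reject if the cut point is outside $I_1$. Otherwise accept with probability
$$\delta\,n_R(y-U_k)\,\Gamma(\omega)\Gamma(\omega')\le1.$$
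By (8) and the Markov property of the Brownian bridge, the accepted measure is $c_\kappa\delta\,\mathbb M_C$.

*Exit trial.* Select at a uniformly chosen $t\in\{T,T-h\}$. Take $Z=U_k\pm\delta$ with a fair sign, and draw $S$ from the arcsine law on $(0,R)$. Reject unless $Z\in I_1$, $S<h$ and $R-S\le h$. Draw a first-passage bridge $\omega$ from $(T_k,U_k)$ to $(T_k+S,Z)$, followed by a Brownian bridge $\omega'$ to $(T,y)$. Accept with probability
$$\frac hS\,e^{-h/(2S)}\,e^{-(y-Z)^2/(2(R-S))}\,\Gamma(\omega)\Gamma(\omega')\le\frac2e.$$
In $\mathbb M_E$, each side carries the weight $(\delta/s)\,n_s(\delta)\,n_{R-s}(y-Z)\,ds$, times $\chi G$ for each of the two pieces. By (2), the total over both sides is $e^{3\kappa}/\delta$ times the accepted measure conditional on selection. The selection probability is $\varepsilon/2$ on $\{U_k\in I_2,\ 0<R\le2h\}$. The accepted measure is therefore $(c_\kappa\delta/2)\,\mathbb M_E$.

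Finally, run one of the three trials, chosen with probabilities proportional to $H$, $1$ and $2$. The accepted measure is $c_\kappa\delta\,\mathbb M/(H+3)$. ∎
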